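# Front-door Adjustment with Limited Graph Knowledge: A Short Proof by Splitting the Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Front-door adjustment recovers a causal effect when the treatment and the outcome share a hidden cause. Shah, Shanmugam, and Kocaoglu (2023) showed that, once the children of the treatment are known, three testable separation statements justify two front-door formulae. Their proof uses the do-calculus and seven auxiliary path arguments in four modified graphs. We prove the same theorem with two short path arguments in one graph, obtained by handing the outgoing edges of the treatment to a new root node. The first formula is then the chain rule, and the second follows by marginalization. The only result we import is that d-separation implies conditional independence.

## 1 Introduction

The effect of a treatment $T$ on an outcome $Y$ is described by the distribution $\mathbb P(y\mid do(t))$ that $Y$ would have if $T$ were set to $t$. When an unobserved variable drives both, this can differ from $\mathbb P(y\mid t)$, and adjusting for observed covariates need not remove the difference. Pearl (1995) showed that a suitable set $\mathbf Z$ of mediators still gives the effect as

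$$
\sum_{\mathbf z}\Big(\sum_{t'}\mathbb P(y\mid \mathbf z,t')\,\mathbb P(t')\Big)\mathbb P(\mathbf z\mid t).
$$

Checking Pearl's criterion requires the causal graph. The main theorem of Shah et al. (2023, Theorem 2) asks only for the children of a confounded treatment and for three d-separations among observed variables. Under faithfulness, these can be tested from data.

The proof of that theorem intervenes on the children of the treatment and then removes the intervention step by step. Most of its length goes into the separation statements that license those steps. This suggests a question: *can the formulae be read directly from the three hypotheses, with no intervention on any variable but the treatment?*

**Contributions.** We give such a proof of both formulae under the original hypotheses. We separate the value that the treatment takes naturally from the value that its children receive. This device is well known. Our contribution is the observation that the hypotheses of Shah et al. turn directly into the two independences it needs (Lemma 1). The proof uses no do-calculus, latent projection, or earlier identification criterion.

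### 1.1 Related Work

**Front-door criteria beyond Pearl's:** Wu and Robeva (2026) weakened Pearl's criterion, with a proof by latent projection and do-calculus. Freni et al. (2026) obtained necessary and sufficient conditions, building their sufficiency proof on that of Wu and Robeva. Algorithms for these criteria are given by van der Zander et al. (2026). This line of work provides the shortest earlier route to the theorem that we know, and we compare with it in Section 3.3. Our passage between the two formulae is an instance of the removal rules of Freni et al. (2026, Lemma 4.2). We carry out that computation in full.

**Splitting the treatment:** Our construction is the node splitting of single-world intervention graphs (Richardson and Robins, 2013), with the imposed value randomized; see also Dawid (2021). Identifying an effect from two independences in a split model is the method of Robins and Richardson (2010). Wen et al. (2024) use it to obtain the front-door formula for an intervening variable, and the computation in Appendix A.1 is of the same kind. Wu and Robeva also refer to a counterfactual motivation for their criterion, which they call heuristic (their Appendix B). We claim no priority for reading the front-door formula in this way.

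## 2 Preliminaries and Problem Formulation

**Notations.** Capital letters are variables, lower-case letters are their values, and bold letters are sets. Both $t$ and $t'$ are values of $T$. Like Shah et al., we write the formulae for discrete observed variables. The unobserved variables are arbitrary. Remark 1 covers densities.

**Semi-Markovian Model and Effect Estimation.** Let $\mathcal V$ be the set of observed variables, including $T$ and $Y$, and let $\mathcal U$ be the set of unobserved ones.

**Definition 1** (Tian and Pearl, 2002). A semi-Markovian causal model consists of a directed acyclic graph (DAG) $\mathcal G$ on $\mathcal V\cup\mathcal U$, in which the members of $\mathcal U$ are independent root variables, and a mechanism $\mathbb P(v\mid \mathrm{pa}(V))$ for each $V\in\mathcal V$. The observational distribution is

$$
\mathbb P(\mathbf v)=\mathbb E_{\mathbf u}\Big[\prod_{V\in\mathcal V}\mathbb P(v\mid \mathrm{pa}(V))\Big]. \tag{1}
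$$

The distribution $\mathbb P(\cdot\mid do(t))$ is obtained from (1) by deleting the factor of $T$ and setting $T=t$ in the other factors.

We keep the unobserved nodes in the graph, so a bi-directed edge appears as a fork $\leftarrow U\to$. A path has distinct nodes. An interior node of a path is a *collider* if both adjacent edges point into it. A path is *open given* $\mathbf C$ if every collider is in $\mathbf C$ or has a descendant in $\mathbf C$, and no other interior node is in $\mathbf C$. For disjoint sets, $\mathbf A\perp_d\mathbf A'\mid\mathbf C$ means that no path from $\mathbf A$ to $\mathbf A'$ is open given $\mathbf C$.

**Fact 1** (Verma and Pearl, 1990; Lauritzen et al., 1990). *If a distribution factorizes according to a DAG in which $\mathbf A\perp_d\mathbf A'\mid\mathbf C$, then $\mathbf A$ and $\mathbf A'$ are conditionally independent given $\mathbf C$.*

### 2.1 Adjustment using post-treatment variables

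Shah et al. work with the following side information.

**Assumption 1.** There is a directed path from $T$ to $Y$.

**Assumption 2.** Some $U\in\mathcal U$ is a parent of both $T$ and $Y$.

**Assumption 3.** The children of $T$ form a known set $\mathbf B$ of observed variables.

A front-door formula has meaning only if its conditional probabilities exist. We call the formula for a set $\mathbf M$ *defined at $t$* if $\mathbb P(t)>0$ and

$$
\mathbb P(\mathbf m,t')>0\quad\text{whenever}\quad \mathbb P(t')\,\mathbb P(\mathbf m\mid t)>0. \tag{2}
$$

Terms of weight zero are omitted. This requirement is implicit in the original statement, and it is the only positivity we use.

## 3 Front-door Adjustment by Splitting the Treatment

We state the theorem, introduce the construction behind the proof, and compare with the earlier arguments.

### 3.1 Causal effect estimation using post-treatment variables

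The following is Theorem 2 of Shah et al. (2023). It is proved in Appendices A and B.

**Theorem 1 (A generalized front-door condition).** *Under Assumptions 1 to 3, let $\mathbf Z\subseteq\mathcal V\setminus(\{T,Y\}\cup\mathbf B)$ be the disjoint union of $\mathbf Z^{(i)}$ and $\mathbf Z^{(o)}$. Suppose that, in $\mathcal G$,*

$$
\mathbf B\perp_d Y\mid T,\mathbf Z, \tag{3}
$$

$$
\text{(i)}\ \ \mathbf Z^{(i)}\perp_d T\qquad\text{and}\qquad\text{(ii)}\ \ \mathbf Z^{(o)}\perp_d T\mid \mathbf B,\mathbf Z^{(i)}. \tag{4}
$$

*Put $\mathbf S=(\mathbf B,\mathbf Z^{(i)})$. Then each of the following formulae holds wherever it is defined:*

$$
\mathbb P(y\mid do(t))=\sum_{\mathbf z}\Big(\sum_{t'}\mathbb P(y\mid \mathbf z,t')\,\mathbb P(t')\Big)\mathbb P(\mathbf z\mid t), \tag{5}
$$

$$
\mathbb P(y\mid do(t))=\sum_{\mathbf s}\Big(\sum_{t'}\mathbb P(y\mid \mathbf s,t')\,\mathbb P(t')\Big)\mathbb P(\mathbf s\mid t). \tag{6}
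$$

### 3.2 The split model

Add a root $R$ to $\mathcal G$ and replace each edge $T\to B$ by $R\to B$. Call the resulting DAG $\mathcal H$. In it, $T$ keeps its parents and has no children, and the neighbors of $R$ are exactly $\mathbf B$.

Let $R$ take every possible value of $T$ with positive probability. Keep all the mechanisms, with those of $\mathbf B$ reading $R$ in place of $T$. This defines a distribution $\mathbb Q$ that factorizes according to $\mathcal H$. Write $\mathbb Q_t=\mathbb Q(\cdot\mid R=t)$. Then

$$
\mathbb Q_t(y)=\mathbb P(y\mid do(t)), \tag{7}
$$

$$
\mathbb Q_t(y,\mathbf z,T=t)=\mathbb P(y,\mathbf z,T=t). \tag{8}
$$

For (7), note that $T$ now occurs only in its own factor, so summing it out deletes that factor. For (8), note that when $R$ and $T$ agree, the product of the mechanisms is the one in (1).

We will show that, under $\mathbb Q$, the variable $T$ is independent of $(R,\mathbf Z)$, and $Y$ is independent of $R$ given $(T,\mathbf Z)$. So each factor in the chain rule

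$$
\mathbb Q_t(y,\mathbf z,t')=\mathbb Q_t(t')\;\mathbb Q_t(\mathbf z\mid t')\;\mathbb Q_t(y\mid\mathbf z,t')
$$

depends on only one of $t$ and $t'$. It can therefore be evaluated with the two values equal, where (8) makes it observational. The results are the three factors in (5).

### 3.3 Relation to do-calculus proofs

Shah et al. (2023, Appendices D and E) derive (5) and (6) by two chains of do-calculus steps that use all three rules. The steps rest on a five-part lemma, a second lemma, and a further claim. These concern four modifications of $\mathcal G$, and several of them track colliders as the conditioning set changes.

One can also deduce (5) from the criterion of Wu and Robeva (2026), in the form given by Freni et al. (2026, Theorem 3.5). It requires two separations:

- $T\perp_d\mathbf Z$ once the edges out of $T$ are deleted;
- $T\perp_d Y\mid\mathbf Z$ once the edges into $T$ are deleted.

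Checking these takes essentially the two arguments of our Appendix B, and (6) then needs a step such as Appendix A.2. In addition, this route relies on the proof of the criterion. That proof passes to a latent projection, partitions the mediators, intervenes on one part, and justifies six applications of the do-calculus.

We replace that whole layer by (7), (8), and the three displays of Appendix A.1. The saving comes from the fact that (3) already conditions on $T$. Deleting the edges into $T$ discards the natural value of the treatment, and with it this part of the hypothesis. Splitting $T$ keeps it.

## 4 Conclusion and Discussion

The generalized front-door condition follows from two separations in one graph. The proof also shows what each hypothesis does. Condition (3) and Assumption 3 make the imposed treatment irrelevant to $Y$ given $(T,\mathbf Z)$. Adding (4) and Assumption 2 excludes every open back-door path from $T$ to $\mathbf B\cup\mathbf Z$. Assumption 1 is never used, and faithfulness is needed only to infer (3) and (4) from data.

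Shah et al. also prove that the effect is identifiable without (4), though not by a fixed formula (their Theorem 1). That is a separate result, which we neither use nor reprove.

# Appendix

## A A generalized front-door condition

The proof of Theorem 1 uses one lemma, which is proved in Appendix B.

**Lemma 1.** *Under the hypotheses of Theorem 1, the graph $\mathcal H$ satisfies*

*(a) $Y\perp_d R\mid T,\mathbf Z$, and*

*(b) $T\perp_d (R,\mathbf Z)$.*

### A.1 Proof of (5)

By Lemma 1(b) and Fact 1, $\mathbb Q_t(\mathbf z,t')=\mathbb Q(T=t')\,\mathbb Q_t(\mathbf z)$ for all $t,t'$. At $t'=t$, the left side is $\mathbb P(\mathbf z,t)$ by (8). Summing over $\mathbf z$ shows that $T$ has the same law under $\mathbb Q$ and $\mathbb P$. Hence $\mathbb Q_t(\mathbf z)=\mathbb P(\mathbf z\mid t)$ when $\mathbb P(t)>0$, and

$$
\mathbb Q_t(\mathbf z,t')=\mathbb P(t')\,\mathbb P(\mathbf z\mid t). \tag{9}
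$$

Let (5) be defined at $t$. Whenever (9) is positive, so is $\mathbb Q_{t'}(\mathbf z,t')=\mathbb P(\mathbf z,t')$, by (2). Then

$$
\mathbb Q_t(y\mid\mathbf z,t')\overset{(a)}{=}\mathbb Q_{t'}(y\mid\mathbf z,t')\overset{(b)}{=}\mathbb P(y\mid\mathbf z,t'), \tag{10}
$$

where $(a)$ uses Lemma 1(a) with Fact 1, and $(b)$ uses (8). Now (7), (9), and (10) give

$$
\mathbb P(y\mid do(t))=\sum_{\mathbf z,t'}\mathbb Q_t(y\mid\mathbf z,t')\,\mathbb Q_t(\mathbf z,t')=\sum_{\mathbf z,t'}\mathbb P(y\mid\mathbf z,t')\,\mathbb P(t')\,\mathbb P(\mathbf z\mid t). \qquad\blacksquare
$$

### A.2 Proof of (6)

Let (6) be defined at $t$, and take $\mathbf s,t'$ with $\mathbb P(t')\,\mathbb P(\mathbf s\mid t)>0$. Note that $(\mathbf S,\mathbf Z^{(o)})=(\mathbf B,\mathbf Z)$. By (4)(ii) and Fact 1, $\mathbb P(\mathbf z^{(o)}\mid\mathbf s,t')=\mathbb P(\mathbf z^{(o)}\mid\mathbf s,t)$. In particular, every value of $(\mathbf B,\mathbf Z)$ that is possible given $t$ is possible given $t'$, so (5) is also defined at $t$. Moreover,

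$$
\mathbb P(y\mid\mathbf s,t')=\sum_{\mathbf z^{(o)}}\mathbb P(y\mid\mathbf b,\mathbf z,t')\,\mathbb P(\mathbf z^{(o)}\mid\mathbf s,t')\overset{(a)}{=}\sum_{\mathbf z^{(o)}}\mathbb P(y\mid\mathbf z,t')\,\mathbb P(\mathbf z^{(o)}\mid\mathbf s,t),
$$

where $(a)$ uses (3) in the first factor and (4)(ii) in the second. Multiply by $\mathbb P(t')\,\mathbb P(\mathbf s\mid t)$ and sum over $\mathbf s$ and $t'$. This shows that the right side of (6) equals

$$
\sum_{\mathbf b,\mathbf z,t'}\mathbb P(y\mid\mathbf z,t')\,\mathbb P(t')\,\mathbb P(\mathbf b,\mathbf z\mid t).
$$

Summing out $\mathbf b$ gives the right side of (5). $\blacksquare$

**Remark 1.** If the mechanisms are densities, read sums as integrals and compute all marginals from the product of the mechanisms. The standard proof of Fact 1 factorizes the relevant marginal as $f(\mathbf a,\mathbf c)\,g(\mathbf a',\mathbf c)$ at every point. Evaluating at $R=T$ is therefore legitimate even for a continuous treatment, and the same steps apply wherever the conditioning densities are positive and finite.

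## B Proof of Lemma 1

Both parts use the fact that a path of $\mathcal H$ that avoids $R$ is a path of $\mathcal G$.

**Proof of Lemma 1(a).** Suppose a path from $R$ to $Y$ is open given $(T,\mathbf Z)$ in $\mathcal H$. Deleting its first edge $R\to B$ leaves a path of $\mathcal G$ from $B\in\mathbf B$ to $Y$. Since $R$ is a root, the descendants in $\mathcal H$ of any collider are also its descendants in $\mathcal G$. The remaining path is thus open given $(T,\mathbf Z)$ in $\mathcal G$, contrary to (3). $\blacksquare$

**Proof of Lemma 1(b).** Suppose $\mathcal H$ has a collider-free path from $T$ to $\{R\}\cup\mathbf Z$. It can reach $R$ only through $\mathbf B$, so we may stop it at its first node $W\in\mathbf B\cup\mathbf Z$. The result is a collider-free path $\pi$ of $\mathcal G$ with no interior node in $\{T\}\cup\mathbf B\cup\mathbf Z$. Its first edge points into $T$, because $T$ has no children in $\mathcal H$. Each possible location of $W$ violates one hypothesis.

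1. If $W\in\mathbf Z^{(i)}$, then $\pi$ contradicts (4)(i).
2. If $W\in\mathbf Z^{(o)}$, then $\pi$ contradicts (4)(ii).
3. If $W\in\mathbf B$, use Assumption 2 to extend $\pi$ to $Y\leftarrow U\to T\leftarrow\cdots W$. The only collider is $T$, so this path is open given $(T,\mathbf Z)$, contrary to (3). If $\pi$ already contains $Y$, use instead its portion from $Y$ to $W$. If it contains $U$ but not $Y$, use $Y\leftarrow U$ followed by its portion from $U$ to $W$. These two paths have no collider and avoid $T$ and $\mathbf Z$, so they also contradict (3). $\blacksquare$
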